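# The Price of a Zeroth Order Cut: Convergent Algorithms and Tight Complexity Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The trilevel method DTZO of Jiao, Yang and Jian generates each cutting plane from two function values. How many such zeroth order cuts does it take to replace one gradient cut? We study this question for a stream of smooth convex constraints on $\mathbb R^d$ that share a feasible point. Each constraint can be evaluated at the iterate and at $b$ further points. With gradients, $O(d\log(1/\epsilon))$ cuts suffice for tolerance $\epsilon$. For large $d$ and $\exp(-e^d)\le\epsilon\le d^{-4}$, we prove that the optimal number of two-point cuts is $\Theta(d^3\log^3(1/\epsilon))$, and that a third point lowers it to $\Theta(d^3\log(1/\epsilon))$. For the squared residual constraints that arise from quadratic lower levels, the optimum is $\Theta(d^3b^{-2}\log(1/\epsilon))$ for all $2\le b\le d/8$. The overhead of missing gradients, which is linear in $d/b$ for gradient descent, is therefore at least quadratic for cutting planes. The upper bounds come from a damped ellipsoid method. The lower bounds cover all randomized adaptive algorithms and rest on a matrix Hardy inequality.

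## 1 Introduction

Cutting planes turn a nested learning problem into a single-level one, by approximating a constraint $\phi(x)=0$ that expresses optimality of the lower levels. For black-box objectives, Jiao, Yang and Jian [1] introduced the *zeroth order cut*. At an iterate $x_t$ it reads

$$
\phi(x_t)+G^\top(x-x_t)\le \tfrac{L+1}{2}\|x-x_t\|^2+\tfrac{\mu^2L^2}{8}(d+3)^3+\varepsilon,
\qquad
G=\frac{\phi(x_t+\mu u)-\phi(x_t)}{\mu}\,u, \tag{1}
$$

where $u$ is standard Gaussian and $L$ is a smoothness constant. They also suggest a version with $b$ random directions [1, Appendix J].

Two features distinguish (1) from a classical cut.

First, the function being cut keeps changing. The outer constraint of DTZO is redefined whenever the inner cuts change, so each version of it is observed through only a few values.

Second, the validity argument for (1) takes an expectation over $u$, and an individual cut can be wrong. Take $\phi(x)=x_1^2$, $L=2$, $x_t=e_1$ and $\mu\to0$. Then (1) excludes the feasible point $e_2$ whenever $u_1(u_2-u_1)>1+\varepsilon/2$.

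**Complexity of cutting with few function values.** The main advantage of cutting planes over gradient steps is a cost that is logarithmic in $1/\epsilon$. Does this advantage survive when every cut comes from a few values of a function that is never seen again? Experience with zeroth order gradient descent suggests a slowdown by a factor $d/b$.

We show that a polylogarithmic cost does survive, but the slowdown is larger. Writing $\ell=\log(1/\epsilon)$, the results in the range stated in the abstract are as follows.

| Information per constraint | Constraints | Optimal number of cuts |
|---|---|---|
| gradient, or $d+1$ values | smooth convex | $O(d\ell)$, classical |
| two values, as in (1) | smooth convex | $\Theta(d^3\ell^3)$ |
| three values, or any larger constant | smooth convex | $\Theta(d^3\ell)$ |
| $b+1$ values, $2\le b\le d/8$ | squared residuals | $\Theta(d^3\ell/b^2)$ |

Our contributions are the following.

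**1.** We give an algorithm that needs polylogarithmically many cuts in $1/\epsilon$ against adaptively chosen constraints. It uses as few as two values per cut and tolerates wrong cuts.

**2.** We prove that every algorithm needs $\Omega(d^3\ell/b^2)$ cuts, even for independent, identically distributed affine constraints with exact values.

**3.** We prove that two-point cuts lose a further factor $\ell^2$, and that this factor is exact.

## 2 Related Work

### 2.1 Zeroth Order Optimization

Random finite differences slow gradient methods by a factor linear in the dimension [2]. With multi-point feedback, the optimal factor at low accuracy is $d/b$ [3, 4]. In our problem these methods use $O(d/(b\epsilon^2))$ cuts. Agarwal, Dekel and Xiao [5] recover full-information guarantees by spending $d+1$ values on each function.

A single fixed convex function can be minimized with $\widetilde O(d^2)$ values [6, 7], and nearly quadratic lower bounds are now known [8, 9]. These algorithms query the same function many times. We know of no earlier guarantee that is polylogarithmic in $1/\epsilon$, free of condition numbers, and uses a constant number of values per constraint. Nor do we know of a cubic lower bound in this setting.

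### 2.2 Cutting Plane Method

The center-of-gravity and ellipsoid methods are classical [10, 11]. Cuts for trilevel learning were developed with gradients in [12] and without them in [1]. The analysis in [1] concerns stationarity of a penalty function after cut generation stops, so it does not determine how many cuts are needed. Basu, Kerger and Molinaro [13] prove quadratic lower bounds for oracles that reveal binary information about a separating hyperplane.

Our update is a damped form of Shor's space dilation [11] and resembles the rank-one update of CMA-ES [14]. Its analysis uses the comparison of determinant and trace familiar from online Newton methods [15].

### 2.3 Learning from Compressed Samples

Azizyan, Krishnamurthy and Singh [16] show that estimating a whole covariance matrix from nonadaptive $b$-dimensional projections costs a factor $(d/b)^2$. Our algorithm borrows their idea of debiasing back-projected second moments. For a single eigenvector, Saad-Falcon, Ancelin and Romberg [17] show that two adaptive measurements per sample reduce the overhead to $d$. Our target is also a single vector, yet the quadratic overhead persists under full adaptivity.

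Hiding a solution in the kernel of a random matrix is an idea from the memory lower bounds of Marsden, Sharan, Sidford and Valiant [18]. Our use of posterior Fisher information is in the spirit of the van Trees inequality [19].

## 3 Cutting with Few Function Values

An unknown target $x^\star$ satisfies $\|x^\star\|\le1$. Round $t=1,2,\dots$ has three steps.

1. The learner proposes $x_t$ with $\|x_t\|\le2$.
2. The environment chooses a constraint $\phi_t$ with $\phi_t(x^\star)\le0$. The choice may depend on $x_t$ and on all earlier queries.
3. The learner observes $\phi_t(x_t)$ and the values of $\phi_t$ at up to $b$ further points of $\mathbb R^d$, chosen adaptively.

The round is a *cut* if $\phi_t(x_t)>\epsilon$. The learner wants few cuts over the whole infinite stream. The case $b=1$ provides exactly the information used in (1).

**Overview of the method.** Section 3.1 extracts a direction and a curvature estimate from the function values. Section 3.2 uses them to update a quadratic that localizes $x^\star$. Section 3.3 states the algorithm. Throughout, $c>0$ is a small absolute constant and $C$ denotes absolute constants independent of $c$.

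### 3.1 Generating a Zeroth Order Cut

The learner maintains a center $x$ and a positive definite matrix $H$. Given a violated constraint $\phi$, it draws a standard Gaussian matrix $U=[u_1,\dots,u_b]$ and a standard Gaussian vector $\zeta\in\mathbb R^b$. It computes

$$
y_j=\frac{\phi(x+\mu H^{-1/2}u_j)-\phi(x)}{\mu}+\nu\zeta_j,
\qquad w=\frac{Uy}{\|y\|}. \tag{2}
$$

The small added noise $\nu\zeta$ absorbs the finite-difference error. As $\mu\to0$, the vector $y$ becomes $U^\top p+\nu\zeta$, where $p=H^{-1/2}\nabla\phi(x)$.

**Proposition 1.** *Let $y=U^\top p+\nu\zeta$ and $w=Uy/\|y\|$. Put $\sigma^2=\|p\|^2+\nu^2$, $g=p/\sigma$ and $\chi=\|y\|/\sigma$. Then $\chi^2$ is chi-squared with $b$ degrees of freedom, and $w=\chi g+\xi$, where $\xi\sim N(0,I-gg^\top)$ is independent of $y$. Consequently, for any bounded weight $\omega=\omega(y)$,*

$$
\mathbb Ew=(\mathbb E\chi)\,g,\qquad
\mathbb E[\omega(ww^\top-I)]=\kappa\,gg^\top,\qquad
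\kappa=\mathbb E[\omega(\chi^2-1)]. \tag{3}
$$

The proof is in Appendix A. The weight $\omega=1$ gives $\kappa=b-1$, which vanishes for a two-point cut. We therefore use

$$
\omega=1\quad(b\ge2),\qquad
\omega=\min\{6\ell,\ \log_+(|y|/\epsilon^2)\}\quad(b=1). \tag{4}
$$

### 3.2 Refining the Quadratic Approximation

The cut enters with a small weight:

$$
N=(1-\gamma)I+\theta\omega(ww^\top-I),\qquad
H^+=H^{1/2}NH^{1/2},\qquad
x^+=x-\tau H^{-1/2}N^{-1}w. \tag{5}
$$

In the coordinates $e=H^{1/2}(z-x)$, this discounts the old quadratic $\|e\|^2$ and adds the penalty

$$
\theta\omega\big((w^\top e)^2-\|e\|^2\big)+2\tau w^\top e .
$$

The new center minimizes the sum. With the parameters below, the mean of the penalty is nonpositive on the slab $-2\le g^\top e\le0$, where the target will lie.

### 3.3 Zeroth Order Algorithm

Let $\Lambda=1$ if $b\ge2$ and $\Lambda=6\ell$ if $b=1$. Set $D=d+\log\ell$ and

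$$
\theta=\frac{c}{dD\Lambda^2},\qquad
\tau=2\theta\sqrt b,\qquad
\gamma=\frac{\theta b}{100d},\qquad
\nu=\frac\epsilon2,\qquad
T=\Big\lceil\frac{100d\ell}{\theta b}\Big\rceil .
$$

> **Algorithm 1: Damped zeroth order cuts**
>
> 1. Start a run with $x=0$ and $H=I$.
> 2. If $\|x\|>2$, let $\phi(z)=x^\top z/\|x\|-1$. Otherwise, propose $x$ until a constraint $\phi$ with $\phi(x)>\epsilon$ arrives.
> 3. Draw $U$ and $\zeta$, and set $\mu=\nu/(25TL\|H^{-1/2}U\|_F^2)$.
> 4. Compute $w$ and $\omega$ by (2) and (4), and update $(x,H)$ by (5).
> 5. If the run has made $T$ updates, go to step 1. Otherwise, go to step 2.

**Discussion:** Algorithm 1 stores one vector and one matrix. It never excludes a point permanently, so later cuts can correct earlier errors. The smoothness constant affects only the difference step $\mu$.

## 4 Theoretical Analysis

**Assumption 1 (Smooth convex constraints).** Each $\phi_t:\mathbb R^d\to\mathbb R$ is convex, its gradient is $L$-Lipschitz for a known $L>0$, and $\|\nabla\phi_t(x)\|\le1$ for $\|x\|\le2$.

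**Assumption 2 (Squared residual constraints).** Each constraint has the form $\phi_t(x)=\|B_t(x-x^\star)\|^2$ for an unknown matrix with $\|B_t\|\le1$. In this case a round counts as a cut when $\phi_t(x_t)>\epsilon^2$.

These are two alternative classes. Up to scaling, the inner constraint $\phi_{\rm in}$ of [1] has the second form when the third-level objective is quadratic and strongly convex in its own variable.

**Definition 1 (Cut complexity).** Let $\mathcal N_b(d,\epsilon)$ be the infimum, over randomized learners, of the worst-case expected number of cuts under Assumption 1. Define $\mathcal N_b^{\rm res}(d,\epsilon)$ in the same way under Assumption 2.

In all statements, $d$ exceeds an absolute constant $d_0$ and $0<\epsilon\le d^{-4}$. We have not optimized constants.

**Theorem 1 (Upper bounds).** *Algorithm 1 achieves*

$$
\mathcal N_1=O\big(d^2(d+\log\ell)\,\ell^3\big),\qquad
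\mathcal N_b=O\big(d^2(d+\log\ell)\,\ell/b\big)\quad(2\le b\le d).
$$

**Theorem 2 (Upper bound for squared residuals).** *For $2\le b\le d$, we have $\mathcal N_b^{\rm res}=O(d^3\ell/b^2)$.*

**Theorem 3 (Lower bounds).**

*(i) For $1\le b\le d/8$, both $\mathcal N_b$ and $\mathcal N_b^{\rm res}$ are $\Omega(d^3\ell/b^2)$. This holds already for independent, identically distributed constraints that are affine functions or squares of affine functions, respectively.*

*(ii) We have $\mathcal N_1=\Omega(d^3\ell^3)$, already for affine constraints.*

The proofs are in Appendices A, B and C. Since $\log\ell\le d$ when $\epsilon\ge\exp(-e^d)$, they give the table in Section 1.

**Discussion:** For zeroth order gradient descent, two-point estimates and full finite-difference gradients use the same order of function values. For cutting planes they differ sharply. Full finite-difference gradients in the center-of-gravity method spend $O(d^2\ell)$ values on cuts. Three-point cuts require order $d^3\ell$ values, and two-point cuts require order $d^3\ell^3$.

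The gap between two and three points comes from scale. The size of a single difference is confounded with the unknown length of the gradient, whose logarithm ranges over an interval of length proportional to $\ell$. The ratio of two differences does not depend on this length.

The lower bounds apply to every larger class of constraints, including smooth nonconvex ones. The upper bounds need convexity and a common feasible point. They are not convergence guarantees for general trilevel problems.

## 5 Conclusion

Zeroth order cuts can reach high accuracy at polylogarithmic cost, even when individual cuts are wrong and no constraint is seen twice. With a constant number of values per cut, the optimal dependence on the dimension is cubic. The dependence on accuracy is $\log^3(1/\epsilon)$ for the two-point cut of DTZO and $\log(1/\epsilon)$ once a third point is allowed.

# Appendix

Appendices A and B prove the upper bounds, Appendix C proves the lower bounds, and Appendix D records what remains open. Symbols introduced within an appendix are local to it.

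## A Proofs of Proposition 1 and Theorem 1

### A.1 Proof of Proposition 1

The pairs $(u_j,y_j/\sigma)$ are independent and jointly Gaussian. Each $y_j/\sigma$ is standard normal and has covariance $g$ with $u_j$. Hence $u_j=gy_j/\sigma+\xi_j$, where the $\xi_j\sim N(0,I-gg^\top)$ are independent of each other and of $y$. Given $y$, the vector $\xi=\sum_j\xi_jy_j/\|y\|$ has the same Gaussian law. This proves $w=\chi g+\xi$, and (3) follows by taking moments. ∎

We also use these standard facts [20, Chapters 2 and 3]:

$$
\mathbb E\chi\ge\sqrt{b/2},\qquad
\|\chi-\mathbb E\chi\|_{\psi_2}\le C,\qquad
\|\chi^2-b\|_{\psi_1}\le C\sqrt b .
$$

For $b\le d$, the variable $\|w\|^2$ has mean at most $2d$ and $\psi_1$-norm at most $Cd$. A centered variable $Z$ with $\|Z\|_{\psi_1}\le K$ satisfies $\mathbb Ee^{hZ}\le e^{Ch^2K^2}$ for $|h|\le1/(CK)$.

### A.2 Proof of Theorem 1

We show that, whatever happened earlier, a run completes its $T$ updates with probability at most $1/2$. Every cut causes an update, so the expected number of cuts is then at most $2T$. This is the claimed bound.

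The affine function in step 2 satisfies Assumption 1, is nonpositive at $x^\star$, and exceeds $\epsilon$ at $x$. It needs no separate treatment.

**Step 1: Removing the difference error.** Given $U$, smoothness shows that the vector of finite differences is within

$$
\tfrac12\mu L\|H^{-1/2}U\|_F^2=\nu/(50T)
$$

of $U^\top p$. After adding $\nu\zeta$, the two laws are within $1/(100T)$ in total variation. We can therefore couple the run with one that uses $y=U^\top p+\nu\zeta$, so that they differ with probability at most $0.01$. We analyze the latter run.

**Step 2: Good states.** Put $e=H^{1/2}(x^\star-x)$ and $R=\|e\|^2$. Call a state *good* if $R\le4$ and, when $b=1$, also $\operatorname{tr}H^{-1}\le\epsilon^{-5}$. The initial state is good. Stop the run at its first state that is not good, and let $S\le T$ be the number of updates made. One-step expectations below are conditional on a good state and on the violated constraint.

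Convexity gives $p^\top e\le\phi(x^\star)-\phi(x)<-\epsilon$. Thus $\|p\|\ge\epsilon/2=\nu$, and

$$
\|g\|^2\ge\tfrac12,\qquad s:=g^\top e\in[-2,0]. \tag{6}
$$

We claim that $b/2\le\kappa\le b$. For $b\ge2$ this holds because $\kappa=b-1$. For $b=1$, a good state has $\epsilon/2\le\sigma\le\epsilon^{-3}$. Let $n$ be standard normal. Gaussian integration by parts gives

$$
\kappa=\mathbb E\Big[n\,\frac{d}{dn}\omega(\sigma n)\Big]
=\Pr\big(\epsilon^2<\sigma|n|<\epsilon^{-4}\big)\in[\tfrac12,1].
$$

In both cases, $0\le\omega\le\Lambda$ and $N\succeq(1-\gamma-\theta\Lambda)I\succeq I/2$.

**Step 3: The target stays localized.** By (5),

$$
R^+=e^\top Ne+2\tau w^\top e+\tau^2w^\top N^{-1}w\le(1-\gamma)R+Z,
$$

where

$$
Z=\theta\omega\big((w^\top e)^2-R\big)+2\tau w^\top e+2\tau^2\|w\|^2 .
$$

Equations (3) and (6) give

$$
\mathbb EZ\le s\,(\theta\kappa s+2\tau\mathbb E\chi)+16\theta^2bd\le\gamma,
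$$

because the bracket is at least $(2\sqrt2-2)\theta b$ and $\theta d^2\le c$.

Next, $\|Z-\mathbb EZ\|_{\psi_1}\le C\theta\Lambda\sqrt b$. To see this, write $w^\top e=\chi s+\xi^\top e$, where $\xi^\top e$ is Gaussian with variance at most $4$.

- For $b\ge2$, the centered terms in the expansion of $(w^\top e)^2$ have $\psi_1$-norms at most $C\sqrt b$. For $b=1$, use $\omega\le\Lambda$ and $\|(w^\top e)^2\|_{\psi_1}\le C$.
- After centering, the other two terms of $Z$ contribute at most $C\tau+C\tau^2d\le C\theta\sqrt b$.

For small $c$, we may use the exponential moment bound at $h=D$, and $CD^2\theta^2\Lambda^2b\le D\gamma$. By convexity of the exponential,

$$
\mathbb Ee^{DR^+}\le e^{D((1-\gamma)R+2\gamma)}\le(1-\gamma)e^{DR}+\gamma e^{2D}.
$$

Since $R_0\le1$ and $\gamma T\le2\ell$, summing up to time $S$ yields $\mathbb Ee^{DR_S}\le3\ell e^{2D}$. Therefore

$$
\Pr(R_S>4)\le3\ell e^{-2D}\le0.01 .
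$$

**Step 4: The inverse metric, for $b=1$.** Put $Y=N-I$. Then $N^{-1}\preceq I-Y+2Y^2$ and $\mathbb EY\succeq-\gamma I$. Since $w=\pm u_1$, we have $\mathbb E(ww^\top-I)^2=(d+1)I$. Hence

$$
\mathbb EN^{-1}\preceq\big(1+\gamma+4\gamma^2+4\theta^2\Lambda^2(d+1)\big)I\preceq(1+2\gamma)I .
$$

It follows that $\mathbb E\operatorname{tr}H_S^{-1}\le de^{2\gamma T}\le d\epsilon^{-4}$. By Markov's inequality, $\Pr(\operatorname{tr}H_S^{-1}>\epsilon^{-5})\le d\epsilon\le0.01$.

**Step 5: Determinant against trace.** For every $b$, the inequality $\log(1+z)\ge z-z^2$ for $z\ge-1/2$ gives

$$
\mathbb E\log\det N\ge\theta\kappa\|g\|^2-\gamma d-C\theta^2\Lambda^2d^2\ge\theta b/5. \tag{7}
$$

On the other hand,

$$
\mathbb E\operatorname{tr}H^+=(1-\gamma)\operatorname{tr}H+\theta\kappa\,\frac{\|\nabla\phi(x)\|^2}{\sigma^2}
\le\operatorname{tr}H+\frac{4\theta b}{\epsilon^2}.
$$

Thus $\mathbb E\operatorname{tr}H_S\le d(1+800\ell\epsilon^{-2})\le d\epsilon^{-3}$. Summing (7) and using concavity,

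$$
\frac{\theta b}{5}\,\mathbb ES\le\mathbb E\log\det H_S\le d\log\frac{\mathbb E\operatorname{tr}H_S}{d}\le3d\ell .
$$

Hence $\Pr(S=T)\le0.15$.

The actual run can complete only if the coupling fails, a state is not good, or $S=T$. These events have total probability at most $0.18$. ∎

## B Proof of Theorem 2

Write $\bar x=(1,x)\in\mathbb R^{d+1}$. For a squared residual $\phi$ and a point with $\|x\|\le1$, define

$$
a=\big(2\phi(x)-\nabla\phi(x)^\top x,\ \nabla\phi(x)\big).
$$

The identity $\nabla\phi(x)^\top(x-x^\star)=2\phi(x)$ and the bound $\|\nabla\phi(x)\|\le4$ imply

$$
a^\top\bar x^\star=0,\qquad a^\top\bar x=2\phi(x),\qquad \|a\|^2\le32 .
$$

Moreover, $a^\top(\alpha,z)=2\alpha\phi(x)+\nabla\phi(x)^\top(z-\alpha x)$. One forward difference therefore gives any linear measurement of $a$ to any prescribed accuracy.

**Algorithm.** Set $\theta=cb/d^2$, $\nu=\epsilon^2/10$ and $T=\lceil200d\ell/(\theta b)\rceil$. A run starts with $Q=I_{d+1}$ and proposes the minimizer of $\bar x^\top Q\bar x$ over $\|x\|\le1$. At a cut it draws a $(d+1)\times b$ Gaussian matrix $U$ and forms

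$$
y=U^\top Q^{-1/2}a+\nu\zeta,\qquad w=\frac{Uy}{\|y\|},\qquad
Q^+=Q^{1/2}\big(I+\theta(ww^\top-I)\big)Q^{1/2}.
$$

It restarts after $T$ updates. As in Step 1 of Appendix A.2, sufficiently short differences reproduce this run except with probability $0.01$.

**Analysis.** Let $R=(\bar x^\star)^\top Q\bar x^\star$. Stop the run once $R>400$, and let $S$ count its updates. Apply Proposition 1 with $p=Q^{-1/2}a$. Because $a^\top\bar x^\star=0$, equation (3) shows that $R$ is a martingale. As $R_0\le2$, we get $\Pr(R_S>400)\le0.005$.

Before stopping, $\bar x^\top Q\bar x\le R\le400$. At a cut, Cauchy–Schwarz then gives $\|p\|\ge2\epsilon^2/20=\nu$, so $\|g\|^2\ge1/2$. As in (7), the expected increase of $\log\det Q$ is at least

$$
\theta(b-1)/2-C\theta^2d^2\ge\theta b/5 .
$$

The expected increase of $\operatorname{tr}Q$ is at most $32\theta b/\nu^2$, so $\mathbb E\operatorname{tr}Q_S\le(d+1)\epsilon^{-5}$. Consequently $(\theta b/5)\,\mathbb ES\le5(d+1)\ell$ and $\Pr(S=T)\le0.15$.

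A run completes with probability below $1/2$. The expected number of cuts is thus at most $2T=O(d^3\ell/b^2)$. ∎

## C Proof of Theorem 3

The hard constraints carry a faint common signal, masked by noise that nearly vanishes on a hidden subspace. Reading the signal requires $\Omega(d)$ independent queries close to that subspace. A Hardy inequality limits how fast such queries can be found.

### C.1 The Hard Streams

Set

$$
k=b+1,\qquad m=\lfloor d/2\rfloor,\qquad
\ell_0=\ell/100,\qquad \Gamma=e^{\ell_0},\qquad
\delta=\Gamma^{-3}d^{-1/2}.
$$

Since $\epsilon\le d^{-4}$, we have $d\le\Gamma^{25}$. All $o(1)$ terms tend to zero as $d\to\infty$, uniformly in $\epsilon$ and $b$.

Draw independent standard Gaussian $A\in\mathbb R^{m\times d}$ and $v\in\mathbb R^d$. Put $\Sigma=A^\top A+\iota^2I$, where $0<\iota\le\epsilon$. The constraints are

$$
\phi_t(x)=\frac{\Gamma^{-3}/2-a_t^\top x}{4d^{5/2}\Gamma^4},\qquad a_t=\delta v+\eta_t, \tag{8}
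$$

with noise $\eta_t$ defined below.

Condition on the learner's coins, so that it is deterministic. A value at $u$ is equivalent to the measurement $a_t^\top u$. A query in the span of earlier queries of the same round gives nothing new, so we replace it by an independent one. Thus round $t$ has a query matrix $U=[u_1,\dots,u_k]$ of rank $k$, with $u_1=x_t$ unless $x_t=0$.

Let $\Pi_t$ be the orthogonal projector onto the line through $\Sigma^{1/2}u_1$. Define

$$
\eta_t=\Sigma^{1/2}\big(\rho_t\Pi_t+\lambda_t(I-\Pi_t)\big)z_t ,
$$

where $z_t\sim N(0,I_d)$ and the scales $(\rho_t,\lambda_t)$ are drawn afresh in each round.

- **Stream I**, for part (i). Take $\rho_t=\lambda_t$, with $\lambda_t^{-2}$ exponential of mean one. Set $\beta=k+1$. Given $(A,v)$, the constraints are independent and identically distributed.
- **Stream II**, for part (ii). Here $k=2$ and $\iota=\epsilon$. Take $\log\rho_t$ and $\log\lambda_t-2\ell_0$ independent, each with density $p_0(r)=(2/\ell_0)\sin^2(\pi r/\ell_0)$ on $[0,\ell_0]$. Set $\beta=120/\ell_0^2$.

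Let

$$
T=\Big\lfloor\frac{d^3\ell_0}{10^5\beta k}\Big\rfloor\le d^3\ell^3 .
$$

This is $\Theta(d^3\ell/b^2)$ for Stream I and $\Theta(d^3\ell^3)$ for Stream II. We show that the first $T$ rounds contain at least $0.4T$ cuts in expectation.

**Admissibility.** Let $P$ project onto $\ker A$, and put $x^\star=Pv/\|Pv\|$. Let $\mathcal E$ be the event that

$$
\|\Sigma^{1/2}\|\le3\sqrt d,\qquad \|v\|\le2\sqrt d,\qquad \|Pv\|\ge0.6\sqrt d,
$$

and that, for all $t\le T$,

$$
\|z_t\|\le\Gamma\sqrt d,\qquad \rho_t,\lambda_t\in[\Gamma^{-1},d^{3/2}\Gamma^3].
$$

Gaussian concentration and the exponential law give

$$
\Pr(\mathcal E^c)\le o(1)+T\big(2e^{-\Gamma^2}+d^{-3}\Gamma^{-6}\big)=o(1).
$$

On $\mathcal E$ we have $\|a_t\|\le4d^{5/2}\Gamma^4$. Since $\|\Sigma^{1/2}x^\star\|=\iota$, we also have

$$
a_t^\top x^\star\ge0.6\,\Gamma^{-3}-\iota d^2\Gamma^4\ge\Gamma^{-3}/2 .
$$

So on $\mathcal E$ the first $T$ constraints are admissible. Replacing each inadmissible constraint by zero gives a legal environment and changes the expected count in these rounds by $o(T)$. We may therefore analyze the unmodified streams.

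### C.2 A Matrix Hardy Inequality

For a matrix $U$ of rank $k$, put

$$
\Delta_U(A)=U(U^\top\Sigma U)^{-1}U^\top=\sum_{j=1}^kq_jq_j^\top,
$$

where $q_1,\dots,q_k$ come from the columns of $U$ by Gram–Schmidt in the inner product $u^\top\Sigma u'$. Note that $\Delta_U\Sigma\Delta_U=\Delta_U$ and $\Delta_U\preceq\iota^{-2}I$.

For a positive $C^1$ density $\pi$ on $\mathbb R^{m\times d}$, define the $d\times d$ Fisher matrix

$$
J(\pi)=\mathbb E_\pi\big[(\nabla\log\pi)^\top(\nabla\log\pi)\big].
$$

**Lemma 1.** *If $J(\pi)$ is finite and $k\le m-2$, then every fixed $U$ satisfies*

$$
(m-k-1)^2\,\mathbb E_\pi\Delta_U\preceq J(\pi).
$$

*Proof.* We complete a square, as in the classical proof of Hardy's inequality. Write $\Delta=\Delta_U$ and $F=A\Delta$. Then $F^\top F\preceq\Delta$ and $\operatorname{tr}(A\Delta A^\top)\le k$. Differentiating in $A$ gives

$$
\mathrm dF=(I-A\Delta A^\top)\,\mathrm dA\,\Delta-F\,(\mathrm dA)^\top F .
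$$

Hence the matrix with entries $V_{jl}=\sum_i\partial F_{il}/\partial A_{ij}$ satisfies

$$
V=\big(m-\operatorname{tr}(A\Delta A^\top)\big)\Delta-F^\top F\succeq(m-k-1)\Delta .
$$

The field $F$ and its first derivatives are bounded, and $\nabla\pi$ is integrable by Cauchy–Schwarz. Integration by parts gives $\mathbb E_\pi[(\nabla\log\pi)^\top F]=-\mathbb E_\pi V$. With $m'=m-k-1$, we conclude that

$$
0\preceq\mathbb E_\pi\big[(\nabla\log\pi+m'F)^\top(\nabla\log\pi+m'F)\big]
\preceq J(\pi)-(m')^2\,\mathbb E_\pi\Delta . \qquad∎
$$

### C.3 Information in One Round

Let $\mathcal F_t$ be generated by $v$ and the answers in rounds $1,\dots,t$. Given $v$, the answers in round $t$ are equivalent to $y=U^\top\eta_t$. Write $\Delta_t=\Delta_U(A)$ and $r_j=\eta_t^\top q_j$. The vectors $\Sigma^{1/2}q_j$ are orthonormal, and $q_j$ is determined by $A$ and the earlier answers. Therefore

$$
r_1=\rho_tn_1,\qquad r_j=\lambda_tn_j\quad(j\ge2), \tag{9}
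$$

where each $n_j$ is standard normal given $A$, $v$, the scales and all earlier answers.

Let $p_t(y\mid A)$ be the density of $y$ given $A$ and $\mathcal F_{t-1}$. Define the score $S_t=\nabla_A\log p_t(y\mid A)$.

**Lemma 2.** *The density $p_t$ is positive and smooth in $A$. Conditionally on $A$ and $\mathcal F_{t-1}$,*

$$
\mathbb ES_t=0,\qquad \mathbb E[S_t^\top S_t]\preceq\beta\,\mathbb E\Delta_t+I/T .
$$

*Proof.* We drop the index $t$. The matrix $U$ is a function of $y$ and the past, so it is held fixed when differentiating in $A$. Multiplying the successive conditional densities shows that $p$ has the same formula as for a nonadaptive $U$. Positivity and smoothness follow from the formulas below.

*Stream I.* Put $W=U^\top\Sigma U$. Integrating out $\lambda$ gives

$$
p(y\mid A)=C_k(\det W)^{-1/2}\,(2+y^\top W^{-1}y)^{-(k+2)/2},
$$

where $C_k$ depends only on $k$. Define

$$
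h=UW^{-1}y=\sum_jr_jq_j,\qquad
\vartheta=\frac{k+2}{2+h^\top\Sigma h}=\mathbb E[\lambda^{-2}\mid y].
$$

Differentiation yields $S=A(\vartheta hh^\top-\Delta)$. By (9), $h/\lambda=\sum_jn_jq_j$ is a sum of martingale differences. Hence

$$
\mathbb E[\vartheta hh^\top]=\mathbb E[\lambda^{-2}hh^\top]=\mathbb E\Delta,
$$

and so $\mathbb ES=0$. Using $A^\top A\preceq\Sigma$ and $\Delta\Sigma h=h$,

$$
S^\top S\preceq(\vartheta h^\top\Sigma h-2)\,\vartheta hh^\top+\Delta\preceq k\,\vartheta hh^\top+\Delta .
$$

Taking expectations proves the claim with $\beta=k+1$.

*Stream II.* Put

$$
s_1^2=u_1^\top\Sigma u_1,\qquad
\alpha=u_1^\top\Sigma u_2/s_1^2,\qquad
s_2^2=(u_2-\alpha u_1)^\top\Sigma(u_2-\alpha u_1).
$$

Then $r_1=y_1/s_1$ and $r_2=(y_2-\alpha y_1)/s_2$. Let $f_1$ and $f_2$ be the densities of $\rho n_1$ and $\lambda n_2$. They are positive and smooth, being Gaussian mixtures over compact ranges of positive scales. We have $p=f_1(r_1)f_2(r_2)/(s_1s_2)$, and

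$$
\nabla_A\log s_j=Aq_jq_j^\top,\qquad
\nabla_A\alpha=\frac{s_2}{s_1}A(q_1q_2^\top+q_2q_1^\top).
$$

It follows that

$$
S=A\big[\psi_1q_1q_1^\top+\psi_2q_2q_2^\top+r_1\psi_3(q_1q_2^\top+q_2q_1^\top)\big],
$$

where $\psi_j=-1-r_jf_j'(r_j)/f_j(r_j)$ for $j=1,2$, and $\psi_3=-f_2'(r_2)/f_2(r_2)$.

Rescaling $r_1$ translates the density of $\log\rho$. Differentiating the mixture therefore gives $\psi_1=\mathbb E[-(p_0'/p_0)(\log\rho)\mid r_1]$, and the analogous identity holds for $\psi_2$. Similarly, $\psi_3=\mathbb E[n_2/\lambda\mid r_2]$. All three have mean zero, and Jensen's inequality gives

$$
\mathbb E\psi_1^2,\ \mathbb E\psi_2^2\le\int\frac{(p_0')^2}{p_0}=\frac{4\pi^2}{\ell_0^2},
\qquad \mathbb E\psi_3^2\le\Gamma^{-4}.
$$

The vector $q_1$ is fixed, and $r_2$ is independent of $(\rho,n_1,q_2)$. Hence $\mathbb ES=0$. Also,

$$
S^\top S\preceq3\big(\psi_1^2q_1q_1^\top+\psi_2^2q_2q_2^\top+r_1^2\psi_3^2\Delta\big).
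$$

Use $r_1^2\le\Gamma^2n_1^2$, split according to whether $n_1^2\le\Gamma$, and recall that $\Delta\preceq\epsilon^{-2}I$. This gives

$$
\mathbb E[S^\top S]\preceq\Big(\frac{12\pi^2}{\ell_0^2}+\frac3\Gamma\Big)\mathbb E\Delta
+3\epsilon^{-2}\,\mathbb E\big[n_1^2\mathbf 1\{n_1^2>\Gamma\}\big]\,I .
$$

For large $d$, the first coefficient is at most $120/\ell_0^2$. The second is at most $C\Gamma^{200}e^{-\Gamma/4}\le1/T$. ∎

### C.4 Accumulated Information

Put $M_t=\sum_{s\le t}\Delta_s$.

**Lemma 3.** *We have $\ \mathbb E\log\det(I+\beta M_T/m)\le d\log3+64\beta kT/d^2$.*

*Proof.* Let $\pi_t$ be the posterior density of $A$ given $\mathcal F_t$, and let $J_t=J(\pi_t)$. Then $J_0=mI$ and $\nabla\log\pi_t=\nabla\log\pi_{t-1}+S_t$. The score has conditional mean zero, so

$$
\mathbb E[J_t\mid\mathcal F_{t-1}]=J_{t-1}+\mathbb E[S_t^\top S_t\mid\mathcal F_{t-1}].
$$

In particular, every $J_t$ is integrable. Define

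$$
K_t=(m+1-t/T)I+J_t+\beta\,\mathbb E[M_t\mid\mathcal F_t],\qquad
\bar\Delta_t=\mathbb E[\Delta_t\mid\mathcal F_t].
$$

Lemma 2 gives

$$
\mathbb E[K_t-2\beta\bar\Delta_t\mid\mathcal F_{t-1}]\preceq K_{t-1}. \tag{10}
$$

The query matrix of round $t$ is $\mathcal F_t$-measurable, even when it is chosen adaptively. Thus $\bar\Delta_t$ has rank at most $k$, and Lemma 1 applies under $\pi_t$. Since $m-k-1\ge d/4$,

$$
2\beta\bar\Delta_t\preceq\frac{32\beta}{d^2}J_t\preceq\frac{32\beta}{d^2}K_t,
\qquad \frac{32\beta}{d^2}\le\frac12 .
$$

Together with the rank bound, this implies

$$
\log\det K_t\le\log\det(K_t-2\beta\bar\Delta_t)+64\beta k/d^2 .
$$

By (10) and concavity of $\log\det$, the quantity $\mathbb E\log\det K_t$ grows by at most $64\beta k/d^2$ per round. Finally, $K_0\preceq3mI$ and $K_T\succeq\mathbb E[mI+\beta M_T\mid\mathcal F_T]$. Another application of concavity proves the lemma. ∎

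### C.5 Counting the Cuts

Now condition on $A$, all scales and all answers in the first $T$ rounds, leaving $v$ unknown. By (9), each answer is equivalent to a measurement of $\delta v^\top q_j$ with Gaussian noise of variance $\rho_t^2$ or $\lambda_t^2$. The posterior of $v$ is therefore Gaussian, say $N(\hat v,\Omega)$, with $\Omega\preceq I$. On $\mathcal E$, since $\beta\ge1/\Gamma$,

$$
\Omega^{-1}\preceq I+\delta^2\Gamma^2M_T\preceq I+\Gamma^{-3}\beta M_T/m .
$$

For every $s\ge0$, the cases $s\le\Gamma$ and $s>\Gamma$ show that

$$
\min\{1,\Gamma^{-3}s\}\le\Gamma^{-2}+\log(1+s)/\ell_0 .
$$

Apply this to the eigenvalues of $\beta M_T/m$. Lemma 3 and the choice of $T$ give

$$
\mathbb E\|\hat v\|^2=\mathbb E\operatorname{tr}(I-\Omega)
\le d\Big(\Pr(\mathcal E^c)+\Gamma^{-2}+\frac{\log3}{\ell_0}+\frac{64}{10^5}\Big)
\le\frac d{1000}-1 .
$$

Each proposal $x_t$ with $t\le T$ is determined by the answers and has norm at most $2$. Hence

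$$
\mathbb E(v^\top x_t)^2\le4\big(\mathbb E\|\hat v\|^2+1\big)\le d/250,
\qquad
\Pr\big(v^\top x_t>\sqrt d/4\big)\le0.064 .
$$

Given $A$, $v$ and the past, $\eta_t^\top x_t$ is symmetric. So with probability at least $0.468$, both $v^\top x_t\le\sqrt d/4$ and $\eta_t^\top x_t\le0$ hold. In that case (8) gives

$$
\phi_t(x_t)\ge\frac{\Gamma^{-7}d^{-5/2}}{16}\ge\frac{\epsilon^{0.695}}{16}>\epsilon .
$$

After the $o(T)$ correction from Appendix C.1, the expected number of cuts is at least $0.4T$. This is an average over $(A,v)$ and the learner's coins, so for each randomized learner some fixed $(A,v)$ attains it. Both bounds on $\mathcal N_b$ follow.

### C.6 Squared Residuals

For Stream I, the bound $\Pr(\phi_t(x_t)>\epsilon)\ge0.468$ is uniform in $\iota\in(0,\epsilon]$. We pass to $\iota=0$.

For any fixed list of answers, the query matrices are fixed, and each $AU$ has rank $k$ for almost every $A$. By induction on the queries, the joint law of $(A,v,\text{answers})$ has a density when $\iota=0$. That density is the almost everywhere limit of the densities as $\iota\downarrow0$. Scheffé's lemma gives convergence in total variation, so the same probability bound holds at $\iota=0$.

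At $\iota=0$, take

$$
x^\star=\frac{\sqrt d}{2}\,\frac{Pv}{\|Pv\|^2}.
$$

This point has norm below $1$ on $\mathcal E$, and $\phi_t(x^\star)=0$ exactly. Thus the functions $\phi_t^2$ satisfy Assumption 2 on $\mathcal E$. Inadmissible constraints are replaced by zero as before, and the target is replaced by $0$ if its norm exceeds $1$.

Values of $\phi_t^2$ can be computed from values of $\phi_t$, and $\phi_t(x_t)>\epsilon$ implies $\phi_t(x_t)^2>\epsilon^2$. The bound of $0.4T$ cuts therefore holds for $\mathcal N_b^{\rm res}$ as well. ∎

## D Future Work

For general convex constraints and growing $b$, our bounds $\Omega(d^3\ell/b^2)$ and $O(d^3\ell/b)$ differ by a factor $b$. Theorem 2 closes this gap only for squared residuals, where the function value reveals the depth of the cut. We also leave open whether the term $\log\ell$ in Theorem 1 is necessary, and how the complexity behaves at moderate accuracy $\epsilon>d^{-4}$.
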